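# Selecting High-order Tailoring Interactions in Dynamic Treatment Regimes without Heredity: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

A treatment rule may depend on several covariates jointly, and $p$ covariates give roughly $p^d$ candidate interactions of order $d$. Existing guarantees for avoiding this search assume heredity or restrict the dependence among covariates. We remove both requirements in a smoothed model. An arbitrary bounded covariate distribution is perturbed by a small amount of independent noise, whose low-order moments are drawn at random once for the whole population. We assume a bounded outcome, sparse polynomial blip functions whose maximal terms have coefficients bounded away from zero, and propensity scores that satisfy overlap and are known or accurately estimated. A one-pass forward selection method then recovers, with high probability, the smallest strongly hereditary model containing the blip at every stage. With the other parameters fixed, it uses $2^{O(d)}\log p$ patients and $2^{O(d)}p\log p$ operations, so it is polynomial up to order $d=O(\log p)$. For statistical query algorithms we show that exponential dependence on $d$ is necessary. We also show that such algorithms cannot be both fast and doubly robust: if the treatment-free function is known but the propensity score is unknown and may depend on the population, the cost is $(p/d)^{\Omega(d)}$.

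## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from the history of the patient. The optimal choice is determined by the blip function, which gives the effect of treatment conditional on that history (Murphy, 2003; Robins, 2004). When many covariates are recorded, the main task is to find the few on which the blip depends.

Bian et al. (2021) addressed this task by penalizing the dynamic weighted ordinary least squares (dWOLS) criterion of Wallace and Moodie (2015). Following Choi et al. (2010), they admit an interaction only together with its lower-order terms. They obtained double robustness and an oracle property for a linear blip, fixed $p$, and a true model that obeys this strong heredity principle. Penalized A-learning (Shi et al., 2018) allows $p$ to grow, but also starts from a list of candidate terms. If $d$ covariates can modify the treatment effect jointly, that list has about $p^d$ entries. Heredity suggests growing the interactions from their lower-order terms instead. However, those terms may carry no signal, or correlated covariates may mask it. We ask whether such a search can be justified without assuming that it will work.

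Earlier answers restrict the design or the signal. Hao and Zhang (2014) treated pairwise interactions under heredity and Gaussian covariates. Shah (2016) required an entry order condition, and Fan et al. (2016) required the relevant covariates to have detectable marginal associations after squaring. Yu et al. (2019) avoided heredity by scanning all pairs. Andoni et al. (2014) learned sparse polynomials of independent covariates.

The closest work uses smoothed analysis (Spielman and Teng, 2004), in which a worst-case instance is slightly perturbed at random. For independent binary covariates, a random shift of the means produces heredity (Mossel et al., 2004; Kalai and Teng, 2008; Kalai et al., 2009). Cornacchia et al. (2025) obtained related results for gradient methods under shifted product laws. Chandrasekaran and Klivans (2025) learned functions of $O(\log p)$ variables under Markov random fields with a smoothed external field. Kalai and Teng asked whether the distribution being perturbed could be arbitrary.

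In this article we allow an arbitrary distribution, provided that one further moment of each covariate is also perturbed. In the simplest case this moment is the variance. To our knowledge, this is the first polynomial-time guarantee for selecting general polynomial interactions of logarithmic order with no restriction on the dependence in the underlying distribution. Section 2 presents the model, the method and the theorems. Section 3 discusses their limits, and the Supporting Information contains the proofs.

## 2 Methodology

### 2.1 Introductory Concepts and Notation

There are $K$ stages. At stage $k$ the history is $H_k$, the treatment is $A_k\in\{0,1\}$, and the propensity score is $\pi_k=P(A_k=1\mid H_k)$. The outcome is $Y$. Define

$$Q_K=E(Y\mid H_K,A_K),\qquad Q_k=E\{\max_aQ_{k+1}(H_{k+1},a)\mid H_k,A_k\}.$$

The blip is $aC_k(H_k)$, where $C_k=Q_k(H_k,1)-Q_k(H_k,0)$. The regret is $\mu_k=\max(C_k,0)-A_kC_k$.

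Let $V_1,\dots,V_p$ be the candidate tailoring covariates. From $V_j$ the analyst computes *features* $X_j\in[-1,1]^q$, which enter the blip, and *probes* $X_j^*\in[-1,1]^q$, which are used in the search. For ordinary product interactions, $q=1$ and $X_j=X_j^*=V_j$.

A *term* $W$ is a set of pairs $(j,e)$, with $j\le p$, $e\le q$ and no $j$ repeated. Its order is $|W|$, and $x^W=\prod_{(j,e)\in W}x_{je}$. By a polynomial we mean a function $g=\sum_Wg_Wx^W$. We write $\|g\|_1=\sum_W|g_W|$, and $\partial_Wg$ for the mixed partial derivative. A term with $g_W\ne0$ is *maximal* if no term that strictly contains it has a nonzero coefficient.

Let $\mathcal H(g)$ consist of $\emptyset$ and all subsets of the terms with nonzero coefficients. This is the smallest strongly hereditary model containing $g$, and it involves exactly the covariates on which $g$ depends. The polynomial $g$ itself need not be hereditary.

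For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The entrywise product is $u\circ v$.

### 2.2 Smoothed Populations

Fix $\sigma\in(0,1]$. A population is indexed by parameters $h_j\in[-1,1]^q$ and $t_j\in[-1,1]$, for $j\le p$. All their coordinates are independent, each with density at most $1/\sigma$. They are drawn once and are not revealed. Patients are then sampled independently from the resulting population. The probabilities in Theorems 1 and 2 refer to both draws.

**Definition.** The covariates are *$\sigma$-smoothed* if there is a latent variable $Z$, with an arbitrary law not depending on $(h,t)$, such that the following hold. Given $Z$, the $V_j$ are independent, the law of $V_j$ depends only on $(Z,h_j,t_j)$, and

$$
\begin{aligned}
E(X_j\mid Z)&=m_j(Z)+h_j, & E(X_j^*\mid Z)&=m_j^*(Z,h_j),\\
\operatorname{Cov}(X_j,X_j^*\mid Z)&=c_j(Z,h_j)+t_jI_q, & \operatorname{Var}(X_j\mid Z)&\succeq\sigma I_q.
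\end{aligned}\tag{1}
$$

The functions $m_j,m_j^*,c_j$ are unknown, and $Z$ is unobserved.

**Example 1 (product interactions).** Let $Z$ have any distribution on $[-1/2,1/2]^p$, let $\sigma\le1/40$, and set

$$X_j=X_j^*=V_j=Z_j+h_j+\sqrt{t_j}\,\zeta_j .$$

The errors $\zeta_j\in[-2,2]$ are independent of each other and of $Z$, with mean zero, variance one and otherwise arbitrary fixed laws. Take $h_j$ uniform on $[0,\sigma]$ and $t_j$ uniform on $[\sigma,2\sigma]$. Then (1) holds with $c_j=0$.

**Example 2 (general polynomials).** Take $X_{je}=V_j^e$ and $X_{je}^*=V_j^{q+1-e}$. Let $Z$ have any distribution on $[-1,1]^p$, and fix any $\lambda\in(0,1)$. With probability $1-\lambda$ set $V_j=Z_j$. Otherwise draw $V_j$ from the density

$$\frac12+\frac1\lambda\Big\{\sum_{e\le q}h_{je}\phi_e(v)+t_j\phi_{q+1}(v)\Big\},\qquad v\in[-1,1].$$

Here $\phi_e$ is the polynomial of degree at most $2q$ with $\int_{-1}^1v^a\phi_e(v)\,dv=I(a=e)$ for $0\le a\le2q$. Let all parameters be uniform on $[0,\sigma]$. For small enough $\sigma=\sigma(\lambda,q)$, the density is at least $1/4$ and the variance condition holds. Since $X_{je}X_{je'}^*=V_j^{q+1+e-e'}$, the parameter $t_j$ enters the covariance exactly when $e=e'$. Thus (1) holds, and the blip may have degree up to $q$ in each covariate.

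Random means alone do not prevent masking. In Example 1, fix every $t_j=t$, let $Z_2,Z_3$ be independent and uniform on $\{\pm1/2\}$, and let $Z_1=2Z_2Z_3$. Then $X_1-(2+8t)X_2X_3$ is uncorrelated with $X_1$ for every $h$.

### 2.3 Algorithm Details

Consider first $n$ observations of the covariates and a response $\Xi\in[-1,1]$. Given an order $d$ and a threshold $\eta$, put $N=\lfloor1+\eta^{-2}\rfloor$ and $\tau=\eta/(7d)$.

**Algorithm 1.**

Step 1: Independently replace each $\Xi_i$ by $O_i\in\{-1,1\}$ with conditional mean $\Xi_i$.

Step 2: Start with the list $\mathcal L=\{\emptyset\}$ and the vector $R_\emptyset=(1,\dots,1)$.

Step 3: For $j=1,\dots,p$, do the following, using the list as it stands before covariate $j$.

(a) Let $P$ be the orthogonal projection onto the span of $\{R_U:U\in\mathcal L\}$.

(b) Obtain $\bar R_U$ from $R_U$ by setting to zero every entry $i$ with $\sum_{U'\in\mathcal L}R_{U',i}^2>N/\tau^2$.

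(c) For each $U\in\mathcal L$ with $|U|<d$ and each $e\le q$, form

$$R_{U\cup\{(j,e)\}}=q^{-1/2}(I-P)(X_{je}^*\circ\bar R_U).$$

(d) Add to $\mathcal L$ every such candidate $W$ with $|\langle R_W,O\rangle|\ge\eta$.

Growing products one factor at a time is familiar from Friedman (1991). Kushilevitz and Mansour (1993) and Kalai and Teng (2008) controlled the size of such a search by Parseval's identity, which relies on independent covariates. Here the projection keeps the list short under any dependence.

The difficulty is that the projection is chosen from the data and might cancel the signal of a true term. The parameters $t_j$ resolve this. After Step 1, everything the algorithm does before reaching covariate $j$ is exactly independent of $t_j$. The statistic of a true candidate involving covariate $j$, on the other hand, is approximately affine in $t_j$ with a nonzero slope. Cancellation is therefore unlikely.

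### 2.4 Multiple Intervals Estimation

Call a sequence $\nu=(a_1,\dots,a_{k-1})$ of past treatments a *node* of stage $k$. Each of the $2^K-1$ nodes has its own $p$ candidate covariates, taken from the history. Write $C_\nu$ for $C_k$ at node $\nu$. Fix $0<\kappa\le1\le M$ and $0<\delta\le1/2$, and assume the following.

**(A1)** Consistency and sequential ignorability hold, $|Y|\le1$, and $\delta\le\pi_k\le1-\delta$.

**(A2)** Under the treatments $\nu$, the candidate covariates of node $\nu$ are $\sigma$-smoothed.

**(A3)** $C_\nu$ is a fixed polynomial in their features, with terms of order at most $d$ and $\|C_\nu\|_1\le M$. Each nonempty maximal term has a coefficient of absolute value at least $\kappa$.

The treatment-free functions and propensity scores are otherwise arbitrary and may depend on $(h,t)$. If the candidates are the newly measured covariates, (A2) allows them to depend on the past in any way, through $Z$. The candidates may also be the entire covariate history, when it consists of noisy measurements of a latent process that evolves under treatment.

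Let $\hat\pi_k\in[\delta,1-\delta]$ be working propensity scores. The procedure has three steps.

Step 1: Retain each patient with probability $\delta^K/\prod_k\hat\pi_k^{A_k}(1-\hat\pi_k)^{1-A_k}$. When $\hat\pi_k=\pi_k$, this rejection sampling produces a trial in which every treatment is assigned by a fair coin.

Step 2: Visit the nodes in decreasing order of stage, using a separate group of patients for each. At node $\nu$ of stage $k$, take $n_0+n_1$ retained patients who received $\nu$. Form the modified pseudo-outcome (cf. Tian et al., 2014)

$$\hat\Xi=2(2A_k-1)\Big(Y+\sum_{l>k}\hat\mu_l\Big),$$

where $\hat\mu_l$ is computed from the blips already estimated. Apply Algorithm 1 to $\hat\Xi/(4KM)$ on the first $n_0$ patients. Let $\mathcal C$ consist of all subsets of the listed terms.

Step 3: On the other $n_1$ patients, regress $\hat\Xi$ on $\{X^U:U\in\mathcal C\}$ by least squares. Let $\hat C_\nu$ be the fit truncated to $[-M,M]$. Let $\hat{\mathcal H}_\nu$ consist of $\emptyset$ and all subsets of the terms whose fitted coefficients exceed $\kappa/2$ in absolute value.

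The estimated regime treats at node $\nu$ when $\hat C_\nu>0$.

### 2.5 Theoretical Properties

The first theorem assumes neither sparsity nor heredity.

**Theorem 1.** *Sure Screening: Let the covariates be $\sigma$-smoothed, and let $|\Xi|\le1$ and $E(\Xi\mid V)=g(X)$ for a fixed polynomial with $|g|\le1$ on $[-1,1]^{pq}$. Define the average interaction effect $\theta_W=E\{\partial_Wg(X)\mid h,t\}$. For $\kappa,\varepsilon\in(0,1]$, run Algorithm 1 with*

$$\eta=\frac{\kappa\varepsilon^2}{8d^2q^{d/2}}\Big(\frac\sigma5\Big)^{2d},\qquad n\ge C_0\eta^{-9}\log(pq+1),$$

*where $C_0$ is a universal constant. The algorithm always returns at most $N$ terms and uses $O(npqN^2)$ arithmetic operations. For every term $W$ of order at most $d$,*

$$P(|\theta_W|\ge\kappa\text{ and }W\notin\mathcal L)\le\varepsilon.$$

**Remark.** For a maximal term, $\theta_W=g_W$. A term can enter the list only after its initial segments have entered. Theorem 1 thus derives, for the adjusted statistics, the heredity that forward selection needs.

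**Theorem 2.** *Exact Selection: Assume (A1)–(A3), let $\varepsilon\in(0,1)$, and put*

$$B=\frac M{\kappa\varepsilon}\Big(\frac{2q}\sigma\Big)^d\delta^{-K}.$$

*There is a universal constant $C_1$ such that the following holds with $n=\lceil B^{C_1}\log(2p)\rceil$ patients and the tuning given in Appendix B. Suppose that the $\hat\pi_k$ are specified in advance or estimated from separate data, and that in the sampled population*

$$\sum_kE(\hat\pi_k-\pi_k)^2\le\frac{\delta\varepsilon^2}{4n}.\tag{2}$$

*Then, with probability at least $1-\varepsilon$, $\hat{\mathcal H}_\nu=\mathcal H(C_\nu)$ at every node and the value of the estimated regime is within $\varepsilon$ of the optimal value. Apart from evaluating the $\hat\pi_k$, the procedure uses $B^{O(1)}p\log(2p)$ arithmetic operations.*

**Remark.** On this event, dWOLS refitted on the selected models coincides with dWOLS fitted by an oracle who knows them. Condition (2) is automatic in a sequentially randomized trial. For fixed $q,\sigma,\delta$, the time is polynomial in $p$, $M/\kappa$ and $1/\varepsilon$ whenever $d$ and $K$ are $O(\log p)$. For fixed $B$, it is of the order needed to read the data.

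Our lower bounds concern *statistical query* algorithms (Kearns, 1998). Such an algorithm adaptively chooses $J$ functions of one observation, with values in $[-1,1]$. It receives the expectation of each with an arbitrary error of at most $\xi$. The ratio $J/\xi^2$ is a standard measure of its cost.

Take $K=q=1$ and $\sigma\le1/40$. Let $X_j=X_j^*\in\{-1,0,1\}$ be independent, with means $h_j\in[0,\sigma]$ and variances $t_j\in[1/2,1/2+\sigma]$. With uniformly distributed parameters, these covariates are $\sigma$-smoothed. Let $Y\in\{-1,1\}$ satisfy

$$E(Y\mid X,A)=A\prod_{j\in S}X_j$$

for an unknown set $S$ of size $d$. The treatment-free function is known to be zero.

**Theorem 3.** *Computational Limits: Let $d$ be odd and $p\ge d/\sigma^2$. Fix any $(h,t)$ in the ranges above, and reveal it to the algorithm. Suppose that a statistical query algorithm recovers every $S$ with probability at least $2/3$.*

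*(a) If $\pi=1/2$, then $6J/\xi^2\ge(2\sigma^2)^{-d}$.*

*(b) If $\pi=1/2$ and $h=0$, then $6J/\xi^2\ge(p/d)^d$.*

*(c) If the algorithm succeeds for every unknown propensity score with values in $[1/4,3/4]$, then $6J/\xi^2\ge(p/d)^{(d+1)/2}$.*

**Remark.** Parts (a) and (b) adapt the parity argument of Blum et al. (1994). They account for the factor $\sigma^{-O(d)}$ and for the need to perturb. Part (c) concerns double robustness. In its setting, least squares among the treated, minimized over all sets $S$, succeeds with $2^{O(d)}\log p$ patients. Knowing the treatment-free function is therefore enough statistically, but it does not give a fast statistical query search.

## 3 Discussion

Under the conditions of Theorem 2, the tailoring variables of a nonlinear regime can be found without assuming heredity and without listing all interactions. No eigenvalue, irrepresentability or graphical condition is placed on the distribution being perturbed. The order of interaction no longer appears in the exponent of $p$.

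The result has several limits. It holds for most perturbed populations, and Theorem 3(b) indicates why it should not be expected for all. The exponents in our bounds are large, the dependence on $K$ is exponential, and we have not studied numerical performance. The tuning uses bounds on $d$, $M$, $\kappa$ and $\sigma$.

Finally, (1) requires a covariance that can vary while the feature means stay fixed. A covariate with only two recorded values has no such freedom. The question of Kalai and Teng (2008), in its original form for bit flips on the Boolean cube, is therefore not settled here.

## Supporting Information

### Appendix A: Proof of Theorem 1

**Lemma 1.** *Whatever rule is used to accept candidates in Step 3(d), at all times*

$$\sum_{U\in\mathcal L}\langle R_U,y\rangle^2\le\|y\|^2\qquad\text{for every }y\in\mathbb R^n.$$

*Proof.* The claim holds initially. Suppose it holds before covariate $j$. The old vectors lie in the range of $P$, so they contribute at most $\|Py\|^2$.

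Write $X_{je}^*\circ\bar R_U=D_eR_U$. The matrix $D_e$ is diagonal, has entries in $[-1,1]$, and does not depend on $U$. The new vectors contribute at most

$$q^{-1}\sum_e\sum_U\langle R_U,D_e(I-P)y\rangle^2\le\|(I-P)y\|^2.$$

The two bounds sum to $\|y\|^2$. ∎

Taking $y=O$ gives $|\mathcal L|\le N$. Each covariate requires at most $qN$ projections, each costing $O(nN)$, which gives the operation count.

Lemma 1 also shows that every accepted vector, and hence every candidate, has norm at most one. For a list of at most $N$ terms, Markov's inequality shows that Step 3(b) affects at most a fraction $\tau^2$ of the entries. Therefore

$$\max_i|\bar R_{U,i}|\le\sqrt N/\tau,\qquad|\langle R_U-\bar R_U,w\rangle|\le\tau\quad\text{if }\max_i|w_i|\le1.\tag{3}$$

Since $Z_i$ is unobserved, we may construct it so that it is independent of $O_i$ given $(V_i,h,t)$. We use two filtrations, each containing the indicated variables for all $n$ patients:

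$$\mathcal G_j=\sigma(h,t,Z,V_1,\dots,V_j),\qquad\mathcal F_j=\sigma(h,t_1,\dots,t_j,Z,O,V_1,\dots,V_j).$$

The first is used for concentration and the second for anti-concentration. The run of the algorithm through covariate $j$ is $\mathcal F_j$-measurable.

For a term $T$, let $w(T,j)\in\mathbb R^n$ have entries $E\{\partial_Tg(X_i)\mid\mathcal G_j\}$. The polynomial $\partial_Tg$ is affine in each block of features. Hence $w(T,j)$ is obtained by replacing $X_l$ with $m_l(Z)+h_l$ for all $l>j$. In particular, it is a function of $(h,Z,V_1,\dots,V_j)$ that does not involve $t$. Its entries lie in $[-1,1]$, because $\partial_Tg$ is a signed average of values of $g$ on the cube.

**Lemma 2.** *The parameter $t_j$ is independent of $\mathcal F_{j-1}$.*

*Proof.* Given $(h,t)$, the patients are independent. The law of $(Z_i,V_{i1},\dots,V_{i,j-1})$ involves $t$ only through $t_1,\dots,t_{j-1}$. Given these variables, $O_i=1$ with probability $\{1+w(\emptyset,j-1)_i\}/2$, which does not involve $t$. As $O_i$ is binary, this determines its law. The claim follows because $t_j$ is independent of $(h,t_1,\dots,t_{j-1})$. ∎

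The empty term is always listed. Fix $W=\{(j_1,e_1),\dots,(j_r,e_r)\}$ with $j_1<\dots<j_r$ and $1\le r\le d$. Let $U_a$ consist of its first $a$ pairs, and put $j_0=0$. For $0\le a\le b\le r$, define

$$G_{a,b}=\langle R_{U_a},w(U_b\setminus U_a,j_a)\rangle .$$

This is defined whenever $a=0$ or $U_{a-1}$ has been accepted.

**Lemma 3.** *There are $\mathcal F_{j_a-1}$-measurable variables $F_{a,b}$ such that the following holds with probability at least $1-\varepsilon/2$. For all $1\le a\le b\le r$ for which $U_{b-1}$ is accepted,*

$$|\sqrt q\,G_{a,b}-F_{a,b}-t_{j_a}G_{a-1,b}|\le5\tau,\tag{4}$$

$$|G_{0,b}-\theta_{U_b}|\le\tau,\qquad|\langle R_{U_b},O\rangle-G_{b,b}|\le\tau.\tag{5}$$

*Proof.* There are at most $(pq+1)^{dN}$ possible output lists. Fix one, and replace the test in Step 3(d) by membership in that list. In this forced run, the objects $P$ and $\bar R_U$ used at covariate $j$ are $\mathcal G_{j-1}$-measurable, and $R_{U_a}$ is $\mathcal G_{j_a}$-measurable. The actual run coincides with the forced run for its own output. It therefore suffices to prove (4) and (5) for all forced runs simultaneously.

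We use Hoeffding's inequality in the following form. If $y_i\in[-2,2]$ are independent and $v$ is fixed with $\|v\|\le\sqrt N/\tau$, then

$$P(|\langle v,y-Ey\rangle|>\tau)\le2\exp\{-n\tau^4/(8N)\}.\tag{6}$$

Fix $a$ and $b$. Abbreviate $(j,e)=(j_a,e_a)$, $U=U_{a-1}$ and $T=U_b\setminus U_a$. Put

$$w=w(T,j),\quad w^0=w(T,j-1),\quad w^{e'}=w(T\cup\{(j,e')\},j-1),\quad u=X_{je}^*\circ\bar R_U .$$

Since $\partial_Tg$ is affine in block $j$,

$$w-w^0=\sum_{e'=1}^q\{X_{je'}-m_{je'}(Z)-h_{je'}\}\circ w^{e'}.\tag{7}$$

Now decompose

$$\sqrt q\,G_{a,b}=\langle u,(I-P)w^0\rangle+\langle u,w-w^0\rangle-\langle u,P(w-w^0)\rangle .$$

We apply (6) conditionally on $\mathcal G_{j-1}$ to each term. The following statements hold outside the corresponding exceptional events.

*First term.* Take $v=\bar R_U\circ(I-P)w^0$ and $y=X_{je}^*$. By (3), $\|v\|\le\sqrt N/\tau$. The term is within $\tau$ of

$$F'=\langle m_{je}^*(Z,h_j)\circ\bar R_U,(I-P)w^0\rangle .$$

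*Second term.* Take $v=\bar R_U$ and $y=X_{je}^*\circ(w-w^0)$. By (1) and (7), the term is within $\tau$ of $F''+t_j\langle\bar R_U,w^e\rangle$, where

$$F''=\sum_{e'}\langle\bar R_U,\;c_j(Z,h_j)_{e'e}\circ w^{e'}\rangle .$$

*Third term.* Take $y=w$, whose conditional mean is $w^0$. Let $v$ be $\sqrt N$ times each vector of an orthonormal basis for the range of $P$. Each of the at most $N$ coordinates of $P(w-w^0)$ is then at most $\tau/\sqrt N$ in absolute value. Since $\|u\|\le1$, the term is at most $\tau$ in absolute value.

Set $F_{a,b}=F'+F''$, and set it to zero if $U$ is not accepted. It is a function of $h$, $Z$, the covariates before $j$ and the terms accepted before $j$. In the actual run it is therefore $\mathcal F_{j-1}$-measurable.

It remains to identify the slope. By (3), $\langle\bar R_U,w^e\rangle$ is within $\tau$ of $\langle R_U,w^e\rangle$. Moreover,

$$E(w^e\mid\mathcal G_{j_{a-1}})=w(U_b\setminus U_{a-1},j_{a-1}).$$

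Applying (6) conditionally on $\mathcal G_{j_{a-1}}$ shows that $\langle R_U,w^e\rangle$ is within $\tau$ of $G_{a-1,b}$. Since $|t_j|\le1$, the five errors give (4).

The two bounds in (5) follow from (6), applied conditionally on $(h,t)$ and on $\mathcal G_{j_b}$ respectively.

We have used (6) at most $d^2(N+5)$ times for each list. The total failure probability is at most

$$2d^2(N+5)(pq+1)^{dN}\exp\{-n\tau^4/(8N)\}.$$

We have $N\le2\eta^{-2}$, $d^5\le\eta^{-1}$ and $\varepsilon^{-1}\le\eta^{-1}$. The bound is therefore at most $\varepsilon/2$ when $C_0$ is large enough. ∎

*Completion of the proof.* We adapt the negative-moment argument of Kalai and Teng (2008) to the filtration $\mathcal F_j$. If a random variable $s$ has density at most $1/\sigma$, then for every constant $c$,

$$E\{\min(1,|s+c|)^{-1/2}\}\le1+4/\sigma\le5/\sigma.\tag{8}$$

If $U_{a-1}$ is accepted and $G_{a-1,b}\ne0$, define

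$$\rho_{a,b}=\min\big(1,\;|t_{j_a}+F_{a,b}/G_{a-1,b}|\big).$$

Otherwise put $\rho_{a,b}=1$. Everything in this definition except $t_{j_a}$ is $\mathcal F_{j_a-1}$-measurable. Thus $\rho_{a,b}$ is $\mathcal F_{j_a}$-measurable, and Lemma 2 and (8) give

$$E(\rho_{a,b}^{-1/2}\mid\mathcal F_{j_a-1})\le5/\sigma.\tag{9}$$

Next, $\theta_{U_b}=E_Z\,\partial_{U_b}g\{m(Z)+h\}$ is a function of $h$ alone. For $b<r$, it is affine in the coordinate $h_{j_{b+1}e_{b+1}}$, with slope $\theta_{U_{b+1}}$. Neither this slope nor the event $\mathcal E=\{|\theta_W|\ge\kappa\}$ depends on that coordinate. Applying (8) to these coordinates in turn gives

$$E(|\theta_{U_b}|^{-1/2};\mathcal E)\le(5/\sigma)^{r-b}\kappa^{-1/2}.$$

Put $\Pi_b=|\theta_{U_b}|\prod_{a=1}^b\rho_{a,b}$. Using (9) for $a=b,b-1,\dots,1$, we obtain

$$E(\Pi_b^{-1/2};\mathcal E)\le(5/\sigma)^d\kappa^{-1/2}.$$

By Markov's inequality and the choice of $\eta$,

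$$P(\mathcal E,\ \Pi_b<2\eta q^{d/2})\le\varepsilon/(2d).$$

Hence, on $\mathcal E$ and outside an event of probability at most $\varepsilon$, the conclusions of Lemma 3 hold and $\Pi_b\ge2\eta q^{d/2}$ for all $1\le b\le r$.

Suppose in this case that $U_{b-1}$ is accepted. By (4),

$$|G_{a,b}|\ge q^{-1/2}\rho_{a,b}|G_{a-1,b}|-5\tau\qquad(1\le a\le b).$$

The multipliers are at most one. Iterating and using (5) gives

$$|\langle R_{U_b},O\rangle|\ge q^{-b/2}\Pi_b-(5b+2)\tau\ge2\eta-7d\tau=\eta.$$

So $U_b$ is accepted. Induction from $U_0=\emptyset$ shows that $W\in\mathcal L$. ∎

### Appendix B: Proof of Theorem 2

**Lemma 4.** *Let $\mathcal C$ be a family of terms of order at most $d$ that is closed under taking subsets. In every population satisfying the definition in Section 2.2, each polynomial $D$ supported on $\mathcal C$ obeys*

$$\|D\|_1^2\le(4/\sigma)^d\,|\mathcal C|\,E\{D(X)^2\}.$$

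*Proof.* Condition on $Z$, put $\bar m=m(Z)+h$, and expand $D=\sum_{U\in\mathcal C}a_U(x-\bar m)^U$. Summands that involve different sets of covariates are orthogonal. Those that involve the same set have a Gram matrix that is a principal submatrix of a tensor product of at most $d$ matrices $\operatorname{Var}(X_j\mid Z)$. Hence

$$E(D^2\mid Z)\ge\sigma^d\sum_Ua_U^2.$$

Since $\bar m$ lies in the cube, $\|D\|_1\le2^d\sum_U|a_U|$. Apply the Cauchy–Schwarz inequality and average over $Z$. ∎

*Tuning.* Put $L=4KM$ and $\varepsilon'=\varepsilon/2^{K+3}$. Let $\eta$, $N$ and the smallest permitted sample size $n_0$ be given by Theorem 1, with $(\kappa/L,\ \varepsilon'\kappa/M)$ in place of $(\kappa,\varepsilon)$. Set

$$N_1=2^dN,\qquad\Lambda=(4/\sigma)^dN_1,\qquad\omega=\frac{\kappa\varepsilon'}{8\cdot5^KL\Lambda\sqrt{n_0}},\qquad n_1=\Big\lceil\frac{3N_1^2}{\varepsilon'\omega^2}\Big\rceil .$$

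Allocate $\lceil2(n_0+n_1)\delta^{-K}\rceil$ patients to each node. Both $n_0$ and $n_1$ are at most $B^{O(1)}\log(2p)$, and $|\mathcal C|\le N_1\le B^{O(1)}$. This gives the stated sample size and operation count.

Finally, let $\Delta=4L\omega\sqrt\Lambda$, so that

$$5^K\Delta=\frac{\kappa\varepsilon'}{2\sqrt{\Lambda n_0}}.\tag{10}$$

*Reduction to a randomized trial.* Replace the true treatment mechanism by $(\hat\pi_k)$. This changes neither the blips nor the covariate laws under fixed treatments. For one patient, the Kullback–Leibler divergence from the original law to the new one is at most $(2/\delta)\sum_kE(\hat\pi_k-\pi_k)^2$. By (2) and Pinsker's inequality, the laws of the whole sample differ by at most $\varepsilon/2$ in total variation. It suffices to bound the failure probability by $\varepsilon/2$ when $\hat\pi_k=\pi_k$.

In that case a patient is retained with probability $(2\delta)^K$, and retained patients are independent draws from the fair-coin trial. A patient is both retained and on a given node with probability at least $\delta^K$. By Chebyshev's inequality, a node lacks its $n_0+n_1$ patients with probability at most $2/n_1\le\varepsilon'$. We count a shortage as a failure, and complete the samples with fictitious independent patients for the rest of the analysis.

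At node $\nu$ of this trial, the covariates have the law in (A2). Write $\|\cdot\|_\nu$ for the population $L^2$ norm at that node. Let $\Xi$ be the version of $\hat\Xi$ formed from the true regrets. Backward induction gives $E(Y+\sum_{l>k}\mu_l\mid H_k,A_k)=Q_k$, and hence $E(\Xi\mid H_k)=C_\nu(X)$. Both $|\Xi|$ and $|\hat\Xi|$ are at most $L/2$.

Call a node $\nu$ of stage $k$ *successful* if

$$\hat{\mathcal H}_\nu=\mathcal H(C_\nu)\qquad\text{and}\qquad\|\hat C_\nu-C_\nu\|_\nu\le5^{K-k}\Delta .$$

We show that the probability that $\nu$ is unsuccessful while all nodes of later stages are successful is at most $3\varepsilon'$.

The regret is a 1-Lipschitz function of $C_l$. Also, the law of a later history given $\nu$ is a mixture of the laws at the nodes that extend $\nu$. If the later nodes are successful, it follows that

$$\|\hat\Xi-\Xi\|_\nu\le\alpha:=2\sum_{l>k}5^{K-l}\Delta=\tfrac12(5^{K-k}-1)\Delta .$$

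*Screening.* Suppose first that Algorithm 1 is run with $\Xi/L$. There are at most $M/\kappa$ nonempty maximal terms, and each has $|\theta_W|\ge\kappa/L$. By Theorem 1, all of them are listed except with probability $\varepsilon'$.

Now condition on the population and on the samples used at later nodes. Let $g=C_\nu/L$ and $\hat g$ be the conditional means, given $V$, of the ideal and actual binary responses. The divergence between the two laws of $(V,O)$ is at most

$$E\frac{(\hat g-g)^2}{1-g^2}\le\frac{2\alpha^2}{L^2}.$$

The laws of the two lists therefore differ by at most $\sqrt{n_0}\,\alpha$ in total variation, which is at most $\varepsilon'$ by (10). Given the population, the law of the ideal list does not depend on the later samples. After averaging, the probability that the later nodes succeed and $\mathcal C\not\supseteq\mathcal H(C_\nu)$ is at most $2\varepsilon'$.

*Fitting.* Condition also on a family $\mathcal C\supseteq\mathcal H(C_\nu)$. On the $n_1$ fresh patients, Chebyshev's inequality gives, for all $U,U'\in\mathcal C$,

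$$|\langle X^U,X^{U'}\rangle-EX^UX^{U'}|\le\omega,\qquad|\langle X^U,\Xi-C_\nu\rangle|\le L\omega,\qquad\|\hat\Xi-\Xi\|^2\le\alpha^2+L\alpha\omega,$$

except with probability $3N_1^2/(n_1\omega^2)\le\varepsilon'$. The last bound uses $E(\hat\Xi-\Xi)^4\le L^2\alpha^2$.

Let $D$ be the untruncated fit minus $C_\nu$. Since $\omega\Lambda\le1/2$, Lemma 4 gives

$$\|D\|^2\ge\|D\|_\nu^2-\omega\|D\|_1^2\ge\tfrac12\|D\|_\nu^2 .$$

The normal equations give

$$\|D\|^2=\langle\hat\Xi-C_\nu,D\rangle\le(\alpha+L\omega)\|D\|+L\omega\|D\|_1\le\big(\alpha+L\omega+L\omega\sqrt{2\Lambda}\big)\|D\| .$$

Thus $\|D\|_\nu\le2\alpha+\Delta=5^{K-k}\Delta$. Truncation cannot increase this error, since $|C_\nu|\le M$.

By Lemma 4 and (10), $\|D\|_1<\kappa/2$. Thresholding therefore keeps every nonempty maximal term and no term whose true coefficient is zero. So $\hat{\mathcal H}_\nu=\mathcal H(C_\nu)$, and $\nu$ is successful.

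Including shortages, the total failure probability is at most $2^K\cdot4\varepsilon'=\varepsilon/2$.

*Value.* The loss in value of a regime equals the expected sum of the regrets along its trajectory. At node $\nu$, the regret of the estimated rule is at most $|\hat C_\nu-C_\nu|$. Under that regime, the law of the history restricted to the event of reaching $\nu$ is bounded above by its law under the fixed treatments $\nu$. When all nodes are successful, the loss is therefore at most

$$\sum_\nu\|\hat C_\nu-C_\nu\|_\nu\le2^K5^K\Delta\le\varepsilon .$$

This completes the proof. ∎

### Appendix C: Proof of Theorem 3

Here terms are subsets of $\{1,\dots,p\}$. Let $P_0$ be the law with the given covariate distribution and with $A$ and $Y$ independent fair coins. Let $P_S$ be the law indexed by $S$, and put $\ell_S=dP_S/dP_0$. Draw $S$ uniformly, so that $P(T\subseteq S)\le(d/p)^{|T|}$ for each $T$.

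Suppose that every query $\varphi$ satisfies

$$\operatorname{avg}_S\,(E_S\varphi-E_0\varphi)^2\le2\Gamma.\tag{11}$$

Fix the algorithm's random seed and answer each query with $E_0\varphi$. By Markov's inequality, all $J$ answers are valid except for a fraction $2J\Gamma/\xi^2$ of the sets $S$. The resulting output is correct for at most one $S$. After averaging over the seed,

$$\frac23\le\frac{2J\Gamma}{\xi^2}+\binom pd^{-1}\le\frac{2J\Gamma}{\xi^2}+\frac13 .$$

Hence $6J/\xi^2\ge1/\Gamma$, and it remains to establish (11) in each case.

Let $\varphi=\sum_T\varphi_T$ be the orthogonal analysis-of-variance decomposition in the independent coordinates of $X$, taken for each value of $(A,Y)$. Then $\sum_TE_0\varphi_T^2\le1$.

*Parts (a) and (b).* When $\pi=1/2$,

$$\ell_S-1=AYX^S=AY\sum_{T\subseteq S}h^{S\setminus T}(X-h)^T .$$

The component indexed by $T$ has $L^2(P_0)$ norm at most $\sigma^{d-|T|}$. By the Cauchy–Schwarz inequality,

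$$(E_S\varphi-E_0\varphi)^2\le2^d\sum_{T\subseteq S}\sigma^{2(d-|T|)}E_0\varphi_T^2 .$$

Since $d/p\le\sigma^2$, averaging gives (11) with $\Gamma=(2\sigma^2)^d$. If $h=0$, only the component $T=S$ remains, and we may take $\Gamma=(d/p)^d$.

*Part (c).* Let $\mathcal N$ be the event that $X_j\ne0$ for all $j\in S$. Given $\mathcal N$, the mass function of $(X_j)_{j\in S}$ is $2^{-d}\prod_{j\in S}(1+\beta_jx_j)$, where

$$0\le\beta_j=\frac{h_j}{t_j+h_j^2}\le\frac1{20}.$$

Set $\pi_S=1/2$ off $\mathcal N$. On $\mathcal N$, define

$$2\pi_S(x)=\frac{\sum_{T\subseteq S,\,|T|<d/2}\beta^Tx^T}{\prod_{j\in S}(1+\beta_jx_j)}=1-\frac{\sum_{T\subseteq S,\,|T|>d/2}\beta^Tx^T}{\prod_{j\in S}(1+\beta_jx_j)} .$$

Then $|2\pi_S-1|\le2^d\,20^{-d/2}(20/19)^d\le1/2$, so $\pi_S\in[1/4,3/4]$.

Let $f$ be any function of fewer than $d/2$ of the coordinates in $S$. With $\operatorname{avg}_x$ denoting the uniform average over $\{-1,1\}^S$,

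$$E\{(2\pi_S-1)f\}=-P(\mathcal N)\sum_{|T|>d/2}\beta^T\operatorname{avg}_x(x^Tf)=0,$$

$$E\{2\pi_SX^Sf\}=P(\mathcal N)\sum_{|T|<d/2}\beta^T\operatorname{avg}_x(x^{S\setminus T}f)=0 .$$

The likelihood ratio satisfies

$$\ell_S-1=(2A-1)(2\pi_S-1)+2AY\pi_SX^S .$$

Its components therefore vanish unless $T\subseteq S$ and $|T|\ge(d+1)/2$. Also $0\le\ell_S\le3$, so $E_0(\ell_S-1)^2\le2$. It follows that

$$(E_S\varphi-E_0\varphi)^2\le2\sum_{T\subseteq S,\ |T|\ge(d+1)/2}E_0\varphi_T^2 .$$

Averaging over $S$ gives (11) with $\Gamma=(d/p)^{(d+1)/2}$. ∎
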